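\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the exact worst-case residual of the scaled proximal decomposition (SPDG) algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marques Alves and Costa Lima \cite{AL} proved linear rates for the distance to the solution and for the residual of the SPDG algorithm, applied to an $\eta$-strongly monotone and $L$-Lipschitz operator. The optimal distance estimate follows from Giselsson's work on Douglas--Rachford splitting. The available residual estimates are not optimal, even in order.

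We determine the worst-case squared residual after $k\ge2$ iterations. For the scaling $\gamma=1/L$ and $\kappa=L/\eta$, it lies between an explicit number $\Phi_k$ and $(1+2/\kappa)\Phi_k$. This fixes the iteration-complexity to within two iterations for every tolerance. The worst case is exactly $\Phi_k$ when $3\le k\le(\kappa+1)^2/64$ and when $k\ge4\kappa^2+O(\kappa\log 2\kappa)$. We obtain similar results for all scalings. The exact bound for large $k$ uses the linearity of the constraint and is false for general Douglas--Rachford splitting.
\end{abstract}

\section*{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\HH$ and let $V$ be a closed subspace. Spingarn \cite{Sp} introduced the method of partial inverses to find $x,u\in\HH$ with
\begin{equation}\label{eq:prob}
x\in V,\qquad u\in V^\perp,\qquad u\in T(x).
\end{equation}
Mahey, Oualibouch and Tao \cite{MOT} added a scaling parameter $\gamma>0$. The resulting method is the scaled proximal decomposition on the graph of a maximal monotone operator (SPDG) algorithm. They proved that it converges linearly when $T$ is $\eta$-strongly monotone and $L$-Lipschitz continuous.

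Marques Alves and Costa Lima \cite[Theorem 2.4]{AL} improved their rate, and extended it from the distance to the solution to the residual, which is the quantity that a stopping test can evaluate. Take $\gamma=1/L$ for the moment, and set
\[
\kappa=\frac L\eta,\qquad q=\frac{\kappa}{\kappa+1},\qquad
\beta=1-\alpha=\frac12\left(1+\sqrt{\frac{\kappa-1}{\kappa+1}}\right).
\]
If the initial distance is $1$, their bound on the squared residual $r_k$ is $q^{k-1}$.

Two other results apply. The SPDG algorithm is a Douglas--Rachford method \cite{EB}, so Giselsson's contraction factor \cite{Gi} gives $r_k\le\beta^{2k}$. It is also a proximal point (PP) method, so the theorem of Gu and Yang \cite{GY} gives $r_k\le(k-1)^{k-1}/k^k$. To our knowledge, these estimates and their combination are the best available. None of them goes below $2\alpha\beta^{2k}$.

In this note we show that the worst case of $r_k$ is governed by
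\[
\Phi_k=\max_{\alpha^2\le s\le\beta^2}s^{k-1}(q-s).
\]
It is within a factor $1+2/\kappa$ of $\Phi_k$ for every $k\ge2$. It equals $\Phi_k$ for every $k\ge3$ outside a window whose endpoints are of order $\kappa^2$; we do not find the exact value in that window or at $k=2$. For $k\ge\kappa$, the gain over the earlier bounds is a factor of order at least $\min\{k/\kappa,\kappa\}$. Theorem \ref{th:main} covers every $\gamma>0$.

The proof starts by extending the Gu--Yang certificate to $q<1$. Some of its multipliers then become negative. For moderate $k$ we compensate for them with inequalities between nonconsecutive iterates. For large $k$ the contraction property is not enough, and we evaluate $T$ at a point off the trajectory. That step rests on the quasisymmetry of planar monotone maps, due to Kovalev \cite{Ko}.

Section \ref{sec:pre} contains the estimates for an abstract PP iteration and a fact about planar maps. Section \ref{sec:main} applies them to the SPDG algorithm and gives the matching examples. Section \ref{sec:cr} states what remains open.

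\section{Notation and basic results}\label{sec:pre}

We write $P_V$ and $P_{V^\perp}$ for the orthogonal projections onto $V$ and $V^\perp$. Given $\mu\in(0,1/2]$, let
\begin{equation}\label{eq:par}
q=\frac1{1+2\mu},\quad \varepsilon=1-q,\quad \delta=\sqrt{2q-1},\quad
\alpha=\frac{1-\delta}2,\quad \beta=\frac{1+\delta}2,\quad k_*=\frac q{\alpha^2}.
\end{equation}
Then
\[
\alpha+\beta=1,\quad \beta-\alpha=\delta,\quad \alpha^2+\beta^2=q,\quad
\varepsilon=2\alpha\beta=2\mu q,\quad \alpha\le\mu,\quad k_*=1+\frac{\beta^2}{\alpha^2}.
\]
For integers $k\ge2$, define
\begin{equation}\label{eq:Phi}
\Phi_k=\max_{\alpha^2\le s\le\beta^2}s^{k-1}(q-s)=
\begin{cases}
\dfrac{(k-1)^{k-1}}{k^k}\,q^k,& k\le k_*,\\[3mm]
\alpha^2\beta^{2k-2},& k\ge k_*.
\end{cases}
\end{equation}

\subsection{On the residual of the proximal point method}

Throughout this subsection, $M:\HH\to\HH$ satisfies
\begin{equation}\label{eq:D}
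D(z,z'):=q\norm{z-z'}^2-\norm{Mz-Mz'}^2-\norm{(z-Mz)-(z'-Mz')}^2\ge0
\end{equation}
for all $z,z'$. Equivalently, $2M-I$ is $\delta$-Lipschitz. Such a map is firmly nonexpansive, so it is the resolvent of a maximal monotone operator.

Let $N=\beta I-M$. With $v=z-z'$ and $w=Nz-Nz'$, expanding the squares gives
\begin{equation}\label{eq:N}
D(z,z')=2\delta\inner vw-2\norm w^2,\qquad
\beta^2\norm v^2-\norm{Mz-Mz'}^2=2\beta\inner vw-\norm w^2 .
\end{equation}
Hence $N$ is monotone, and it is constant if $\delta=0$. Since $2\beta-\delta=1$, the second expression in \eqref{eq:N} is at least $\inner vw$. Thus $M$ is $\beta$-Lipschitz and
\begin{equation}\label{eq:loss}
\norm{Nz-Nz'}^2+\tfrac12D(z,z')\le\delta\left(\beta^2\norm{z-z'}^2-\norm{Mz-Mz'}^2\right).
\end{equation}
After a translation, we assume that the unique fixed point of $M$ is $0$. We study
\[
z_k=Mz_{k-1},\qquad r_k=\norm{z_{k-1}-z_k}^2,\qquad d_0=\norm{z_0}.
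\]
Note that $r_{k+1}\le\beta^2r_k\le qr_k$.

The next three propositions share the following notation. Fix $k\ge2$ and put
\[
n=k-1,\qquad \nu=\min\{n,\beta^2/\alpha^2\}\ge1,\qquad t=\frac q{1+\nu},\qquad s=\nu t,
\]
so that $s+t=q$ and $\Phi_k=s^nt$. Let $\xi_j=z_{j+1}-(1+s-t)z_j+sz_{j-1}$ and
\[
A_j=\frac{\norm{z_j}^2}{s^j},\quad \psi_j=\frac{D(z_j,0)}{s^j},\quad
\chi_j=\frac{D(z_{j-1},z_j)}{s^j},\quad \Xi_j=\frac{\norm{\xi_j}^2}{s^j},\quad X=\frac{r_k}{\Phi_k}.
\]
All of these are nonnegative. In the limiting case $q=1$, the identity below uses the same multipliers as \cite[Proposition 4.1]{GY}.

\begin{proposition}\label{pr:id}
Let $\omega_j=\max\{0,\nu-n+j\}$ and $j_0=n-\lceil\nu\rceil$. Put
\[
\bar A=\omega_{j_0+1}A_{j_0}+(1-\omega_{j_0+1})A_{j_0+1},\qquad
c_j=(2s-1)(\omega_{j+1}-\omega_j)-t\omega_j .
\]
Then
\begin{equation}\label{eq:id}
\delta^2s(\bar A-X)=\sum_{j=1}^n\omega_j(\Xi_j+s\chi_j)+s\psi_n+\sum_{j=j_0}^{n-1}c_j\psi_j .
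\end{equation}
Moreover, $\bar A\le d_0^2$ and $c_j\ge-\varepsilon$ for $j_0\le j\le n-1$. If $\nu=n$, then $j_0=0$, $\omega_j=j$ and $c_j=(n-1-j)t-\varepsilon$.
\end{proposition}

\begin{proof}
For $j\ge1$ we have
\begin{equation}\label{eq:three}
\Xi_j+s\chi_j=\delta^2s(A_{j+1}-2A_j+A_{j-1})+(2s-1+t)\psi_j-(2s-1)\psi_{j-1}.
\end{equation}
Indeed, after multiplication by $s^j$, both sides expand to
\begin{multline*}
s(s-\varepsilon)\norm{z_{j-1}}^2+(4s^2-3sq-s+\varepsilon^2)\norm{z_j}^2+(1-2s)\norm{z_{j+1}}^2\\
+2s(1-2s)\inner{z_{j-1}}{z_j}+2(s-\varepsilon)\inner{z_j}{z_{j+1}}.
\end{multline*}
We have $\omega_j=0$ for $j\le j_0$, $\omega_{j_0+1}\in(0,1]$ and $\omega_n=\nu$. Summation by parts and the relation $\psi_n=qA_n-sA_{n+1}-tX$ give
\[
s\sum_{j=1}^n\omega_j(A_{j+1}-2A_j+A_{j-1})=\nu s(A_{n+1}-A_n)-sA_n+s\bar A=s(\bar A-X)-\nu\psi_n .
\]
Now multiply \eqref{eq:three} by $\omega_j$ and sum. Since $\nu(\delta^2-2s+1-t)=\nu t=s$, we obtain \eqref{eq:id}.

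If $\omega_j=\nu-n+j$, then $c_j=(n-1-j)t-\varepsilon$. This covers all $j>j_0$, and also $j=j_0$ when $\nu=n$. In general $c_{j_0}=(2s-1)\omega_{j_0+1}\ge-\varepsilon$, because $2s\ge q$. Finally, $\bar A=d_0^2$ if $\nu=n$. Otherwise $s=\beta^2$, so $A_j$ is nonincreasing and $\bar A\le d_0^2$.
\end{proof}

We first show that the negative coefficients in \eqref{eq:id} cost little.

\begin{proposition}\label{pr:all}
For every $k\ge2$, we have $r_k\le(1+4\mu)\Phi_kd_0^2$.
\end{proposition}

\begin{proof}
We may assume $X\ge d_0^2$. We claim that
\begin{equation}\label{eq:sumpsi}
\sum_{j=j_0}^{n-1}\psi_j\le s(3d_0^2-X).
\end{equation}
Suppose first that $\nu=n$. The sequence $r_j/q^j$ is nonincreasing and $r_k\le q\norm{z_n}^2$. Therefore
\[
\sum_{j=0}^{n-1}\frac{D(z_j,0)}{q^{j+1}}=d_0^2-\frac{\norm{z_n}^2}{q^n}-\sum_{j=1}^n\frac{r_j}{q^j}\le d_0^2-\frac{kr_k}{q^k}.
\]
For $j<n$ we have $\psi_j\le s(q/s)^nD(z_j,0)/q^{j+1}$. As $q/s=1+1/n$ and $t=q/k$, the sum in \eqref{eq:sumpsi} is at most $s\left((1+1/n)^nd_0^2-X\right)$, which proves the claim in this case.

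If $\nu<n$, then $s=\beta^2$. Hence $A_j\le d_0^2$ and $r_{j+1}/s^j\ge tX$ for $j\le n$, so
\[
\psi_j=qA_j-sA_{j+1}-r_{j+1}/s^j\le s(A_j-A_{j+1})-t(X-d_0^2).
\]
The sum in \eqref{eq:sumpsi} has at least $\nu$ terms, so it is at most $s(2d_0^2-X)$. The claim follows.

Proposition \ref{pr:id} and \eqref{eq:sumpsi} give $\delta^2(X-d_0^2)\le\varepsilon(3d_0^2-X)$. Since $\delta^2+\varepsilon=q$ and $\varepsilon=2\mu q$, this reads $X\le(1+4\mu)d_0^2$.
\end{proof}

For moderate $k$, the inequalities $D(z_{n-l},z_n)\ge0$ remove the loss entirely.

\begin{proposition}\label{pr:small}
If $3\le k\le1/(64\varepsilon^2)$, then $r_k\le\Phi_kd_0^2$.
\end{proposition}

\begin{proof}
Since $\varepsilon\ge\alpha$ and $\beta\ge1/2$, we have $\nu=n$ and $t=q/k$. The hypothesis gives
\begin{equation}\label{eq:num}
\varepsilon<0.073,\qquad q>0.927,\qquad s>0.6,\qquad t\le1/3,\qquad \varepsilon\le0.13\sqrt t .
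\end{equation}
In particular $\delta>0$, so it suffices to prove that the right-hand side of \eqref{eq:id} is nonnegative.

\smallskip\noindent\emph{Step 1: a formula for $D(z_h,z_j)$.}
Let $\varrho=\sqrt s$, and let $m=\varrho e^{\ii\varphi}$ with $\varphi\in(0,\pi/2)$ satisfy $2\re m=1+s-t$. Such an $m$ exists because $s-(1+s-t)^2/4=st-\varepsilon^2/4>0$. Then
\begin{equation}\label{eq:sin}
|1-m|^2=t,\qquad |1-2m|=\delta,\qquad \sin^2\varphi=t-\frac{\varepsilon^2}{4s}\in[0.99\,t,\,t].
\end{equation}
Let $(\cdot,\cdot)$ be the complex \emph{bilinear} extension of the inner product to $\HH+\ii\HH$. Define $\zeta_j\in\HH+\ii\HH$ by $\re\zeta_j=z_j$ and $\re(m\zeta_j)=z_{j+1}$. From $m^2=(1+s-t)m-s$ we get $\zeta_j-m\zeta_{j-1}=-\ii\,\xi_j/\im m$. So $Q_j=m^{-j}\zeta_j$ satisfies
\begin{equation}\label{eq:Q}
\norm{Q_j-Q_{j-1}}^2=\Xi_j/(\im m)^2 .
\end{equation}
Apply the identity $2\norm{\re(a\zeta)}^2=\re[a^2(\zeta,\zeta)]+|a|^2\norm\zeta^2$ with $a=1$, $m$ and $1-m$. Since $q=|m|^2+|1-m|^2$, we find
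\[
D(z_j,0)=\re[b(\zeta_j,\zeta_j)],\qquad D(z_h,z_j)=\re[b(\zeta_h-\zeta_j,\zeta_h-\zeta_j)],
\]
where $b=\frac12(q-m^2-(1-m)^2)=\ii(1-2m)\im m$. In particular $|b|\le\im m$.

Define real numbers $\vartheta_j$ by $b(\zeta_j,\zeta_j)/s^j=\psi_j-\ii\vartheta_j$. For $l=j-h\ge1$, substitute
\[
2(\zeta_h,\zeta_j)=m^{h+j}\left[(Q_h,Q_h)+(Q_j,Q_j)-(Q_j-Q_h,Q_j-Q_h)\right]
\]
to obtain
\begin{equation}\label{eq:chord}
\frac{D(z_h,z_j)}{\varrho^{h+j}}=(\varrho^{-l}-\cos l\varphi)\psi_h+(\varrho^l-\cos l\varphi)\psi_j+(\vartheta_j-\vartheta_h)\sin l\varphi+R_{hj}.
\end{equation}
By \eqref{eq:Q} and the Cauchy--Schwarz inequality, the remainder satisfies
\[
|R_{hj}|\le|b|\,\norm{Q_j-Q_h}^2\le\frac{l}{\varrho\sin\varphi}\,(\Xi_{h+1}+\dots+\Xi_j).
\]

\smallskip\noindent\emph{Step 2: elimination of the $\vartheta_j$.}
Let $2\le l\le n$ with $l\varphi<\pi$, and put
\[
\Pi_l(x)=\sum_{j=1}^{l-1}x^j\,\frac{\sin((l-j)\varphi)}{\sin l\varphi}.
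\]
Comparing coefficients shows that
\[
(x+x^{-1}-2\cos\varphi)\,\Pi_l(x)=\frac{\sin\varphi}{\sin l\varphi}(x^l-\cos l\varphi)-(x-\cos\varphi).
\]
Also $\varrho+\varrho^{-1}-2\cos\varphi=t/\varrho$. Multiply \eqref{eq:chord} for the pair $(n-l,n)$ by $\sin\varphi/\sin l\varphi$, and subtract \eqref{eq:chord} for each pair $(j-1,j)$ with $n-l<j\le n$. The $\vartheta_j$ cancel. Using $D(z_{n-l},z_n)\ge0$ and multiplying by $\varrho/t$, we get
\begin{equation}\label{eq:HH}
\begin{split}
\sum_{j=n-l+1}^{n-1}\psi_j\le{}&\Pi_l(\varrho^{-1})\psi_{n-l}+\Pi_l(\varrho)\psi_n\\
&+\frac1t\sum_{j=n-l+1}^n\left[s\chi_j+\Big(1+\frac{l\sin\varphi}{\sin l\varphi}\Big)\frac{\Xi_j}{\sin\varphi}\right].
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 3: choice of $l$.}
Let $p=\lceil2\varepsilon/t\rceil$. We claim that every $l\in\{p+1,\dots,2p\}$ satisfies
\begin{equation}\label{eq:l}
l\le\frac{2k}3,\qquad l\varphi<\pi,\qquad \frac{l\sin\varphi}{\sin l\varphi}\le\frac54,\qquad
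\Pi_l(\varrho)\le\Pi_l(\varrho^{-1})\le l-1 .
\end{equation}
If $p=1$, then $l=2$. The claim then follows from $k\ge3$, $1/\cos\varphi\le\sqrt{3/2}$ and $\Pi_2(\varrho^{-1})=1/(1+s-t)$.

If $p\ge2$, then $t<2\varepsilon$ and $p<4\varepsilon/t$. By \eqref{eq:num}, we have $l<8\varepsilon k/q<2k/3$ and $t<0.068$. Thus $\varphi\le\tan\varphi\le1.04\sqrt t$ and $l\varphi<1.1$. It follows that $l\sin\varphi/\sin l\varphi\le1.1/\sin1.1<5/4$. Finally,
\[
s^p\ge1-p(\varepsilon+t)\ge1-12\varepsilon^2/t>0.79,\qquad
\Pi_l(\varrho^{-1})\le s^{-p}\,\frac{l-1}2\,\frac{l\sin\varphi}{\sin l\varphi}\le l-1 .
\]
This proves \eqref{eq:l}.

\smallskip\noindent\emph{Step 4: averaging.}
For these $l$, every index in the last sum of \eqref{eq:HH} satisfies $j\ge k-l\ge k/3$. By \eqref{eq:num} and \eqref{eq:sin},
\[
\frac\varepsilon t\le\frac{9\varepsilon}{4t\sin\varphi}\le\frac{2.25\cdot0.131}{0.927}\,k\le\frac k3 .
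\]
Multiply \eqref{eq:HH} by $\varepsilon/p$ and sum over $l=p+1,\dots,2p$. This gives
\[
\varepsilon\sum_{j=n-p}^{n-1}\psi_j\le\sum_{l=p+1}^{2p}\frac{\varepsilon(l-1)}p\,\psi_{n-l}+\varepsilon(2p-1)\psi_n+\sum_{j=1}^nj(\Xi_j+s\chi_j).
\]
Here $\varepsilon(2p-1)\le4\varepsilon^2/t+\varepsilon<s$. Since $pt\ge2\varepsilon$, we also have
\[
\varepsilon(l-1)/p\le(l-1)t/2\le(l-1)t-\varepsilon=c_{n-l}.
\]
Finally, $c_j\ge-\varepsilon$ for all $j$, and $c_j\ge0$ for $j<n-p$. So the right-hand side of \eqref{eq:id} is nonnegative.
\end{proof}

For $k\ge k_*$, the bound $r_k\le\Phi_kd_0^2$ does not follow from \eqref{eq:D}; see the last remark after Theorem \ref{th:main}. One extra inequality suffices for large $k$, even if its constant is very large.

\begin{proposition}\label{pr:large}
Suppose that, for some $c>0$ and all $z\in\HH$,
\begin{equation}\label{eq:extra}
\norm{z-Mz}^2-\alpha^2\norm z^2\le\alpha^{-c}\left(\beta^2\norm{z-Mz}^2-\norm{Mz-M^2z}^2\right).
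\end{equation}
Then $r_k\le\Phi_kd_0^2$ whenever $k\ge k_*+(2c+9)\alpha^{-1}\log(1/\alpha)$.
\end{proposition}

\begin{proof}
Let $n=k-1$, $\nu=\beta^2/\alpha^2$ and $w_j=Nz_j$. Then $z_j-z_{j+1}=\alpha z_j+w_j$. Put
\[
G_j=\frac{r_{j+1}}{\beta^{2j}},\quad Z_j=\frac{\norm{z_j}^2}{\beta^{2j}},\quad
W_j=\frac{\norm{w_j}^2}{\beta^{2j}},\quad X_j=G_j-\alpha^2Z_j,\quad \ell_j=G_j-G_{j+1}\ge0 .
\]
We must prove $G_n\le\alpha^2Z_0$.

We have $X_j=\beta^{-2j}(2\alpha\inner{z_j}{w_j}+\norm{w_j}^2)\ge W_j\ge0$. By \eqref{eq:N},
\begin{equation}\label{eq:Z}
\beta^2(Z_j-Z_{j+1})=\frac{\beta X_j-W_j}\alpha=X_j+\frac{D(z_j,0)}{\beta^{2j}}\ge X_j .
\end{equation}
Insert the first equality into $X_j-X_{j+1}=\ell_j-\alpha^2(Z_j-Z_{j+1})$. Also combine \eqref{eq:loss} with $\norm{w_j}^2\le\norm{w_{j+1}}^2/\beta+\norm{w_j-w_{j+1}}^2/\alpha$. These two steps give, respectively,
\[
X_j=\beta X_{j+1}+\beta\ell_j+\frac\alpha\beta W_j,\qquad
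W_j\le\beta W_{j+1}+\frac{\delta\beta^2}\alpha\,\ell_j .
\]
Iterate both relations down from the index $n-1$, and use $\alpha\le\beta$ and $W_{n-1}\le X_{n-1}$. For $j\le n-1$ we get
\begin{equation}\label{eq:unroll}
X_j\le(n-j)\beta^{n-1-j}X_{n-1}+\sum_{h=j}^{n-2}\beta^{h-j+1}\big(1+\delta(h-j+1)\big)\ell_h .
\end{equation}

Let $p=\lceil\nu\rceil-1$ and $J=n-1-p$. Since $\alpha\le1/2$, we have $J\ge k-k_*-1\ge(2c+8)\alpha^{-1}\log(1/\alpha)$. Consequently
\[
\sum_{h\ge J}(1+h)\beta^h\le\frac{\beta^{J/2}}{(1-\sqrt\beta)^2}\le\frac{4e^{-\alpha J/2}}{\alpha^2}\le\alpha^c .
\]
Moreover $\sum_{h\ge1}\beta^h(1+\delta h)=\beta/\alpha+\delta\beta/\alpha^2=\nu$, and \eqref{eq:extra} gives $\alpha^cX_{n-1}\le\ell_{n-1}$. Summing \eqref{eq:unroll}, we therefore obtain
\begin{equation}\label{eq:tail}
\sum_{j=i}^pX_j\le\ell_{n-1}+\nu\sum_{h=i}^{n-2}\ell_h\le\nu(G_i-G_n)\qquad(0\le i\le p).
\end{equation}

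Suppose that $G_n>\alpha^2Z_0$. For every $i\in\{0,\dots,p\}$, \eqref{eq:tail} and \eqref{eq:Z} then yield
\[
X_i>(G_i-G_n)+\alpha^2(Z_0-Z_i)\ge\frac1\nu\sum_{j=0}^pX_j\ge\frac1{p+1}\sum_{j=0}^pX_j .
\]
So each of $X_0,\dots,X_p$ exceeds their mean, which is impossible.
\end{proof}

\subsection{On planar maps with difference quotients in a sector}

The following growth estimate is a special case, with explicit constants, of Kovalev's quasisymmetry theorem for monotone mappings \cite{Ko}. We include a direct proof.

\begin{proposition}\label{pr:plane}
Let $f:\CC\to\CC$. Suppose that all quotients $(f(a)-f(b))/(a-b)$ lie in one closed sector with vertex $0$ and opening at most $\pi/2$. Then
\[
|f(\lambda)-f(0)|\le2^{26}\lambda^{12}|f(1)-f(0)|\qquad\text{for all }\lambda\ge1 .
\]
\end{proposition}

\begin{proof}
If $a-w$ and $b-w$ form an angle of at least $2\pi/3$, then
\begin{equation}\label{eq:angle}
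|f(w)-f(a)|\le2|f(a)-f(b)| .
\end{equation}
Indeed, either one of $f(a)-f(w)$ and $f(b)-f(w)$ vanishes, or they form an angle of at least $\pi/6$.

Let $B_R$ be the closed disc with center $1/2$ and radius $R$, and let $\Omega(R)$ be the diameter of $f(B_R)$. Put $R_0=1/\sqrt{12}$. Every point of $B_{R_0}$ sees $0$ and $1$ under an angle of at least $2\pi/3$. So $\Omega(R_0)\le4|f(1)-f(0)|$ by \eqref{eq:angle}.

From any point of $B_{2R/\sqrt3}\setminus B_R$, the two tangents to $B_R$ form an angle of at least $2\pi/3$. Applying \eqref{eq:angle} to the points of tangency gives $\Omega(2R/\sqrt3)\le5\,\Omega(R)$. Since $(2/\sqrt3)^{12}>5$, iteration yields $\Omega(\lambda)\le5(\lambda/R_0)^{12}\Omega(R_0)$. To conclude, note that $0,\lambda\in B_\lambda$ and $20\cdot12^6<2^{26}$.
\end{proof}

\section{On the worst-case residual of the SPDG algorithm}\label{sec:main}

We return to problem \eqref{eq:prob}, under the assumptions of \cite{MOT,AL}, with $0<\eta\le L$:
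\begin{itemize}
\item[A1)] $V\subset\HH$ is a closed linear subspace.
\item[A2)] $T$ is maximal monotone, and $\inner{x-x'}{u-u'}\ge\eta\norm{x-x'}^2$ whenever $u\in T(x)$, $u'\in T(x')$.
\item[A3)] $\norm{u-u'}\le L\norm{x-x'}$ whenever $u\in T(x)$, $u'\in T(x')$.
\end{itemize}
Such a $T$ is single-valued and defined everywhere. Indeed, for $x\in\HH$ the points $x_t=(I+tT)^{-1}x$ satisfy $x-x_t=tT(x_t)$. By A3), $x_t\to x$ and $T(x_t)$ converges as $t\downarrow0$, and the graph of $T$ is closed.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\begin{algorithm}\label{alg}
{\bf The SPDG algorithm \cite{MOT}}
\end{algorithm}
\begin{itemize}
\item[(0)] Choose $\gamma>0$, $x_0\in V$ and $y_0\in V^\perp$. For $k=1,2,\dots$, perform steps (1) and (2).
\item[(1)] Find $\tilde x_k$ and $u_k=T(\tilde x_k)$ with $\tilde x_k+\gamma u_k=x_{k-1}+\gamma y_{k-1}$.
\item[(2)] Set $x_k=P_V\tilde x_k$ and $y_k=P_{V^\perp}u_k$.
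\end{itemize}
\end{minipage}}
\medskip

From now on, the constants in \eqref{eq:par} and \eqref{eq:Phi} are computed from
\[
\sigma=\gamma\eta,\qquad \tau=\gamma L,\qquad \mu=\frac{\sigma}{1+\tau^2}\le\frac{\eta}{2L}.
\]
Let $(x^*,u^*)$ be the unique solution of \eqref{eq:prob}. The three error measures of \cite{AL} are
\begin{align}
d_k^2&=\norm{x^*-x_k}^2+\gamma^2\norm{u^*-y_k}^2,\notag\\
r_k&=\norm{x_{k-1}-x_k}^2+\gamma^2\norm{y_{k-1}-y_k}^2
=\norm{\tilde x_k-P_V\tilde x_k}^2+\gamma^2\norm{u_k-P_{V^\perp}u_k}^2.\label{eq:rk}
\end{align}
The two expressions in \eqref{eq:rk} agree, as one sees by projecting the equation in step (1) onto $V$ and $V^\perp$. We record the known estimates for comparison only.

\begin{theorem}[earlier results]\label{th:known}
For all $k\ge1$, the following hold.
\begin{itemize}
\item[\rm(a)] {\rm\cite[Theorem 2.4]{AL}} $d_k^2\le q^kd_0^2$ and $r_k\le q^{k-1}d_0^2$.
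\item[\rm(b)] {\rm(From \cite[Theorems 6.3 and 6.5]{Gi})} $d_k\le\beta^kd_0$, $r_{k+1}\le\beta^2r_k$ and $r_k\le\beta^{2k}d_0^2$.
\item[\rm(c)] {\rm(From \cite{GY}, stated there in finite dimensions)} $r_k\le(k-1)^{k-1}k^{-k}d_0^2$.
\end{itemize}
\end{theorem}

\noindent{\bf Remark.}
One may use (c) up to an iteration $j\le k$ and (b) afterwards. The resulting coefficient of $d_0^2$ satisfies
\begin{equation}\label{eq:hybrid}
\beta^{2(k-j)}\frac{(j-1)^{j-1}}{j^j}\ge\beta^{2k}\,\frac{e^{2\alpha j}}{ej}\ge2\alpha\beta^{2k}.
\end{equation}
The coefficients $q^{k-1}$ and $\beta^{2k}$ are also at least $2\alpha\beta^{2k}$.

\medskip
Replacing $T$ by $T(\cdot+x^*)-u^*$, we assume that $x^*=u^*=0$. Write $F=\gamma T$. By Minty's theorem, each $z\in\HH$ equals $x+Fx$ for a unique $x$. Define
\begin{equation}\label{eq:M}
M(x+Fx)=P_Vx+P_{V^\perp}Fx .
\end{equation}
This is the resolvent of Spingarn's partial inverse of $F$. The next proposition restates the reduction of \cite{AL} and the contraction estimate of \cite{Gi} as an identity.

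\begin{proposition}\label{pr:red}
The points $z_k=x_k+\gamma y_k$ satisfy $z_k=Mz_{k-1}$, $\norm{z_k}=d_k$ and $\norm{z_{k-1}-z_k}^2=r_k$. Moreover, $M0=0$ and $M$ satisfies \eqref{eq:D}. More precisely, if $z=x+Fx$, $z'=x'+Fx'$, $a=x-x'$ and $v=Fx-Fx'$, then
\begin{equation}\label{eq:split}
D(z,z')=2q\Big[\big(\inner av-\sigma\norm a^2\big)+\mu\big(\tau^2\norm a^2-\norm v^2\big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
The first assertions follow from the definitions. By \eqref{eq:M}, $z-Mz=P_{V^\perp}x+P_VFx$. Hence
\[
D(z,z')=q\norm{a+v}^2-\norm a^2-\norm v^2=2q\left[\inner av-\mu\norm a^2-\mu\norm v^2\right].
\]
This equals \eqref{eq:split} because $\sigma-\mu\tau^2=\mu$. It is nonnegative by A2) and A3).
\end{proof}

By \eqref{eq:split}, a small value of $D$ forces both A2) and A3) to be nearly tight. We show that $F$ is then nearly affine far beyond the segment $[x,x']$. It is known that the pairwise inequalities A2) and A3) on a finite set do not capture all the properties of this class \cite{RTBG}. Auxiliary points are used to strengthen such inequalities in \cite{RHT}.

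\begin{proposition}\label{pr:extrap}
Let $x,x'\in\HH$, $\lambda\ge1$ and $x''=x+\lambda(x'-x)$. Let $z,z',z''$ be the images of $x,x',x''$ under $I+F$, and put $h=Fx''-Fx-\lambda(Fx'-Fx)$. Then
\[
D(z,z'')+\norm h^2\le2^{32}\lambda^{13}\mu^{-2}D(z,z').
\]
\end{proposition}

\begin{proof}
If $\eta=L$, then $T=\eta I$ and the claim is clear. So let $\eta/L=\cos\theta$ with $0<\theta<\pi/2$, and assume $d=\norm{x'-x}>0$. By passing to $T\times T$ if necessary, we may assume $\dim\HH\ge2$. Put $e_1=(x'-x)/d$ and
\[
U_\lambda=\frac{F(x+\lambda de_1)-Fx}{\tau\lambda d},\qquad
E_\lambda=\big(\inner{U_\lambda}{e_1}-\cos\theta\big)+\big(1-\norm{U_\lambda}^2\big).
\]
Both summands of $E_\lambda$ are nonnegative. Since $\mu\tau\le1$, \eqref{eq:split} gives
\begin{equation}\label{eq:DE}
D(z,z')\ge2q\mu\tau^2d^2E_1,\qquad D(z,z'')\le2q\tau\lambda^2d^2E_\lambda .
\end{equation}

Choose a two-dimensional subspace containing $e_1$ and $U_1$, and let $P$ be the orthogonal projection onto it. Identify it isometrically with $\CC$ so that $e_1=1$ and $U_1=a_1+\ii a_2$ with $a_2\ge0$. Define
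\[
f(\zeta)=\frac{PF(x+d\zeta)}{\tau d}-e^{\ii\theta}\zeta,\qquad
b_\lambda=\frac{f(\lambda)-f(0)}\lambda=PU_\lambda-e^{\ii\theta}.
\]
By A2) and A3), the difference quotients of the first term of $f$ have real part at least $\cos\theta$ and modulus at most $1$. So every difference quotient $b$ of $f$ satisfies $\re b\ge0$ and $\re(e^{-\ii\theta}b)\le0$. These conditions define the sector $-\pi/2\le\arg b\le\theta-\pi/2$. On this sector, $\re b$ and $-\re(e^{-\ii\theta}b)$ are both at most $|b|\sin\theta$. By Proposition \ref{pr:plane},
\[
E_\lambda+\norm{U_\lambda-e^{\ii\theta}}^2=\re b_\lambda-2\re(e^{-\ii\theta}b_\lambda)
\le3|b_\lambda|\sin\theta\le3\cdot2^{26}\lambda^{11}|b_1|\sin\theta .
\]
Since $\cos\theta\le a_1\le1$ and $0\le a_2\le\sin\theta$, we have
\[
|b_1|\sin\theta\le(a_1-\cos\theta)+(\sin^2\theta-a_2^2)=E_1+(a_1^2-\cos^2\theta)\le3E_1 .
\]
These estimates also hold for $\lambda=1$. Hence
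\[
E_\lambda\le9\cdot2^{26}\lambda^{11}E_1,\qquad \norm{U_\lambda-U_1}^2\le36\cdot2^{26}\lambda^{11}E_1 .
\]
The result follows from \eqref{eq:DE}, the identity $h=\tau\lambda d(U_\lambda-U_1)$, and the inequalities $\tau\ge\mu$ and $2q\ge1$.
\end{proof}

The next proof uses the linearity of the projections in \eqref{eq:M}.

\begin{proposition}\label{pr:extra}
The map \eqref{eq:M} satisfies \eqref{eq:extra} with $c=64$.
\end{proposition}

\begin{proof}
If $\delta=0$, then $M=I/2$ and both sides of \eqref{eq:extra} vanish. Let $\delta>0$. Fix $z$ and put
\[
z'=Mz,\qquad w=Nz,\qquad \ell=\beta^2\norm{z-z'}^2-\norm{Mz-Mz'}^2 .
\]
Write $z=x+Fx$ and $z'=x'+Fx'$. Take $z''$ and $h$ from Proposition \ref{pr:extrap} with $\lambda=2/\alpha\ge4$, and let $K=2^{46}\alpha^{-15}$. That proposition, \eqref{eq:loss} and $\mu\ge\alpha$ give
\[
\norm{Nz'-Nz}^2\le\delta\ell,\qquad D(z,z'')+\norm h^2\le K\delta\ell .
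\]
Since $z-z'=\alpha z+w$, we have
\[
z''=z+\lambda(z'-z)+h=-z-\lambda w+h .
\]
By \eqref{eq:M}, $Mz''=Mz+\lambda(Mz'-Mz)+P_{V^\perp}h$. Therefore
\[
v:=Nz''-Nz=\lambda(Nz'-Nz)+(\beta I-P_{V^\perp})h .
\]
As $\lambda^2\le K$, it follows that $\norm v^2\le4K\delta\ell$. Then \eqref{eq:N} gives
\[
\inner v{z''-z}=\delta^{-1}\left(\norm v^2+\tfrac12D(z,z'')\right)\le5K\ell .
\]

The map $N$ is monotone and $N0=0$, so $\inner{w}{z''}+\inner v{z''}\ge0$. Substitute $z''=-z-\lambda w+h$ in the first term and $z''=\frac12(z''-z)+\frac12(h-\lambda w)$ in the second. This gives
\[
\inner wz+\lambda\norm w^2\le\inner w{h-\tfrac\lambda2v}+\tfrac12\inner v{z''-z}+\tfrac12\inner vh .
\]
We have $\norm{h-\frac\lambda2v}^2\le(1+\lambda)^2K\ell\le2\lambda^2K\ell$ and $\inner vh\le2K\ell$. By Young's inequality,
\[
\inner wz+\tfrac\lambda2\norm w^2\le\left(\lambda+\tfrac72\right)K\ell\le2\lambda K\ell .
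\]
Multiplying by $2\alpha$ and using $\alpha\le1/2$, we conclude that
\[
\norm{z-Mz}^2-\alpha^2\norm z^2=2\alpha\inner wz+\norm w^2\le8K\ell\le\alpha^{-64}\ell .\qedhere
\]
\end{proof}

We turn to lower bounds. Scaled rotations are the extremal examples in both \cite{Gi} and \cite{GY}. We need to realize a whole range of them with a subspace constraint. Put
\[
k_\gamma=1+\max\{\tau^2,\tau^{-2}\}.
\]

\begin{proposition}\label{pr:ex}
We have $k_\gamma\le k_*$. For each $s\in[q(1-1/k_\gamma),\beta^2]$, there is a linear instance of {\rm A1)--A3)} in $\mathbb R^4$ and a starting point with $d_0=1$ such that
\[
d_k^2=s^k,\qquad r_k=s^{k-1}(q-s)\qquad\text{for all }k\ge1 .
\]
\end{proposition}

\begin{proof}
Regard $\HH=\CC^2$ as a real Hilbert space. Let
\[
V=\CC\times\{0\},\qquad T=\eta I+\ii\sqrt{L^2-\eta^2}\,S,\qquad
S=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},
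\]
with $\theta\in\mathbb R$. Then A2) and A3) hold with equality.

Put $w=\sigma+\ii\sqrt{\tau^2-\sigma^2}$, and write $(1-w)/(1+w)=a+\ii b$ with $a,b$ real. Then $a=q(1-\tau^2)/(1+\tau^2)$ and $a^2+b^2=\delta^2$. Since $S^2=I$,
\[
2M-I=(P_V-P_{V^\perp})(I-F)(I+F)^{-1}=\operatorname{diag}(1,-1)\,(aI+\ii bS).
\]
This matrix has trace $2\ii b\cos\theta$ and determinant $-\delta^2$. So it has the eigenvalue
\[
\lambda=\sqrt{\delta^2-b^2\cos^2\theta}+\ii b\cos\theta,\qquad |\lambda|=\delta .
\]
The corresponding eigenvalue $m=(1+\lambda)/2$ of $M$ satisfies $|m|^2=(q+\re\lambda)/2$ and $|1-m|^2=q-|m|^2$. As $\theta$ varies, $\re\lambda$ fills $[|a|,\delta]$. Hence $|m|^2$ fills the interval from $q(1-1/k_\gamma)$ to $\beta^2=q(1-1/k_*)$. In particular $k_\gamma\le k_*$. Choose $\theta$ with $|m|^2=s$ and start from a unit eigenvector.
\end{proof}

We can now state the main result. For fixed $\eta,L,\gamma$, let $\WW_k$ be the supremum of $r_k/d_0^2$ over all $\HH,V,T$ satisfying A1)--A3) and all starting points with $d_0>0$.

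\begin{theorem}\label{th:main}
Let $0<\eta\le L$, $\gamma>0$ and $k\ge2$.
\begin{itemize}
\item[\rm(a)] $\WW_k\le(1+4\mu)\Phi_k\le(1+2\eta/L)\,\Phi_k$.
\item[\rm(b)] $\WW_k\le\Phi_k$ if
\begin{equation}\label{eq:ranges}
3\le k\le\frac1{64(1-q)^2}\qquad\text{or}\qquad k\ge k_*+\frac{137}\alpha\log\frac1\alpha .
\end{equation}
\item[\rm(c)] If $k\ge k_\gamma$, then $\WW_k\ge\Phi_k$. If \eqref{eq:ranges} holds as well, then $\WW_k=\Phi_k$, and the supremum is attained by a linear operator on $\mathbb R^4$.
\item[\rm(d)] If $k\le k_\gamma$, then $\Psi_k/8\le\WW_k\le240\,\Psi_k$, where
\[
\Psi_k=\begin{cases}
\tau^2q^k,&\tau\le1,\\
q^k/\min\{\tau^2,(1+\sigma)(k+\sigma)\},&\tau>1.
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:red}, the results of Section \ref{sec:pre} apply. Part (a) is Proposition \ref{pr:all}. Part (b) follows from Propositions \ref{pr:small}, \ref{pr:large} and \ref{pr:extra}. For (c), use Proposition \ref{pr:ex} with $s=\min\{q(1-1/k),\beta^2\}$.

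For the upper bound in (d), let $d_0=1$. From $\tilde x_j+\gamma u_j=z_{j-1}$ we get $\norm{\tilde x_j}\le1/(1+\sigma)$ and $\gamma\norm{u_j}\le\tau$. For $j\ge2$,
\[
r_j=\norm{P_V(\tilde x_{j-1}-\tilde x_j)}^2+\norm{P_{V^\perp}\tilde x_j}^2\le2\norm{\tilde x_{j-1}}^2+2\norm{\tilde x_j}^2 .
\]
In the same way, $r_j\le2\gamma^2(\norm{u_{j-1}}^2+\norm{u_j}^2)$. Thus
\begin{equation}\label{eq:r2}
r_j\le4\min\{\tau^2,(1+\sigma)^{-2}\}\qquad(j\ge2).
\end{equation}
In particular $r_k\le q^{k-2}r_2\le16\tau^2q^k$, which settles the case $\tau\le1$.

Now let $\tau>1$. We have $d_{i-1}^2-d_i^2-r_i=2\gamma\inner{\tilde x_i}{u_i}\ge2\sigma\norm{\tilde x_i}^2$. Summing, we find for $j\ge2$ that
\[
1\ge\sum_{i=1}^j\left(r_i+2\sigma\norm{\tilde x_i}^2\right)\ge\Big(1+\frac\sigma2\Big)\sum_{i=2}^jr_i\ge\frac{(1+\sigma)j}4\,r_j .
\]
Together with \eqref{eq:r2}, this gives $(1+\sigma)(j+\sigma)r_j\le8$. Take $j=\min\{k,1+\lceil\tau^2/(1+\sigma)\rceil\}$. Then $q^{-j}=(1+2\mu)^j\le4e^2$, because $\mu\tau^2\le\sigma$. Therefore $r_k\le q^{k-j}r_j\le32e^2\Psi_k\le240\,\Psi_k$.

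For the lower bound in (d), let $\HH=\CC$ and let $F$ be multiplication by a number $w$ with $\re w=\sigma$ and $|w|\le\tau$. The choices $V=\HH$ and $V=\{0\}$ give, respectively,
\[
r_k=\frac{|w|^2}{(1+2\sigma+|w|^2)^k}\qquad\text{and}\qquad r_k=\frac{|w|^{2k-2}}{(1+2\sigma+|w|^2)^k}.
\]
Let $a=\min\{\tau^2,\tau^{-2}\}$. For $|w|=\tau$, one of these values equals $q^ka(1+a)^{-k}$. This is at least $q^ka/4$, since $k\le1+1/a$. The only remaining case is $(1+\sigma)(k+\sigma)<\tau^2$. There we take $V=\{0\}$ and $|w|^2=(1+\sigma)(k+\sigma)$, which gives $r_k\ge e^{-2}|w|^{-2}\ge\Psi_k/8$.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item[(i)] Let $\gamma=1/L$ and $\kappa=L/\eta$. Then $k_\gamma=2$, $q=\kappa/(\kappa+1)$, $1/(4\kappa)\le\alpha\le1/(2\kappa)$ and $k_*=1+(\kappa+\sqrt{\kappa^2-1})^2\le4\kappa^2$. Hence $\Phi_k\le\WW_k\le(1+2/\kappa)\Phi_k$ for all $k\ge2$, and
\[
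\WW_k=\begin{cases}
\dfrac{(k-1)^{k-1}}{k^k}\Big(\dfrac\kappa{\kappa+1}\Big)^k,&3\le k\le(\kappa+1)^2/64,\\[3mm]
\alpha^2\beta^{2k-2},&k\ge4\kappa^2+548\,\kappa\log(4\kappa).
\end{cases}
\]
We have not optimized the numerical constants in the two ranges.

\item[(ii)] By \eqref{eq:Phi}, $\Phi_k\le\beta^{2k}/\min\{k-1,\beta^2/\alpha^2\}$. Compare this with \eqref{eq:hybrid}. For $\gamma=1/L$ and $k\ge\kappa$, part (a) improves the residual bounds of Theorem \ref{th:known}, and their combination, by a factor of order at least $\min\{k/\kappa,\kappa\}$. By contrast, Proposition \ref{pr:ex} with $s=\beta^2$ shows that the distance estimate $d_k\le\beta^kd_0$ of \cite{Gi} cannot be improved for the SPDG algorithm.

\item[(iii)] Since $\Phi_{k+1}\le q\Phi_k$ and $1+4\mu\le q^{-2}$, part (a) gives $\WW_{k+2}\le\Phi_k$. For a tolerance $\rho>0$, let $k(\rho)$ be the least $k\ge2$ with $\Phi_kd_0^2\le\rho^2$. Then $k(\rho)+2$ iterations always achieve $r_k\le\rho^2$. If $\gamma=1/L$, then for every $k$ with $2\le k<k(\rho)$ some instance has $r_k>\rho^2$.

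\item[(iv)] Consider the Douglas--Rachford map $M=\frac12(I+R_{\gamma B}R_{\gamma T})$, where $B$ is any maximal monotone operator and $R_A=2(I+A)^{-1}-I$. The map $R_{\gamma T}$ is $\delta$-Lipschitz \cite[Theorem 6.3]{Gi}, so \eqref{eq:D} holds. Thus (a) and the first range in (b) hold for this iteration too.

The second range does not when $\delta>0$. We use the Huber-type example familiar from performance estimation \cite{DT}. Let $M:\mathbb R\to\mathbb R$ be odd, with $Mz=\alpha z$ on $[0,1]$ and $Mz=\alpha+\beta(z-1)$ for $z\ge1$. Then $2M-I$ is $\delta$-Lipschitz. If $z_0$ is chosen so that $z_{k-1}=1$, then
\[
r_k=\beta^{2k-2}(\alpha z_0+\delta)^2>\alpha^2\beta^{2k-2}z_0^2 .
\]
To realize this as a Douglas--Rachford iteration, let $M$ act coordinatewise on $\mathbb R^2=\CC$, and let $T$ be multiplication by $\eta+\ii\sqrt{L^2-\eta^2}$. Then $R_{\gamma T}$ is $\delta$ times a rotation. So $(2M-I)R_{\gamma T}^{-1}$ is nonexpansive, and hence equals $R_{\gamma B}$ for a maximal monotone $B$. For large $k$, the worst-case residual of the SPDG algorithm is therefore strictly smaller than that of Douglas--Rachford splitting under the same assumptions on $T$.
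\end{enumerate}

\section{Concluding remarks}\label{sec:cr}

Under the assumptions of \cite{AL}, we have found the worst-case squared residual of the SPDG algorithm up to an absolute constant, for every scaling and every $k\ge2$. Once $k\ge k_\gamma$, the upper and lower bounds differ by a factor of at most $1+2\eta/L$, and they coincide in the ranges \eqref{eq:ranges}. We do not know whether $\WW_k=\Phi_k$ for the remaining $k\ge k_\gamma$. The exact value for $k<k_\gamma$ is also open.

\end{document}
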